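# Information carried by the spurious states of sparsely coded Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palm and Sommer treat a recurrent network as a channel from its memory states to its fixed points. For the Hebb rule they obtain $1/(4\ln 2)$ bits per synapse, a limit set by the appearance of spurious states. We ask what the spurious states themselves reveal. Consider $n$ neurons without self-couplings and random memory states of activity $k$, where $k/\ln n\to\infty$ and $\ln k=o(\ln n)$. Take a load between a constant and $o(\ln n)$ bits per synapse, and a threshold in an explicit window where spurious states abound. We prove that almost every synaptic value can then be read exactly from the number of fixed points of activity $k$ containing its two neurons. If also $(\ln k)^2=o(\ln n)$, the information capacity, with the correction information measured by Shannon's conditional entropy, is $(\frac14+o(1))\log_2(k/\ln n)$ bits per synapse. Near this load, with high probability, every fixed point is spurious. No efficient decoding is claimed.

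## 1. Introduction

Does an overloaded associative memory forget? As the load grows, the memory states are first outnumbered by spurious fixed points and then become unstable. How much do the remaining fixed points say about what was stored?

Palm and Sommer [1] provide the setting for this question. Their channel takes the set $\mathcal S$ of memory states to the set $\mathcal F$ of fixed points. They require that the information needed to correct $\mathcal F$ to $\mathcal S$ be negligible per synapse. They evaluate this correction from the numbers of unstable and spurious states, so a spurious state counts only as an error.

But *which* states are spurious depends on what was stored. We show that, in the sparse range and threshold window specified below, this information raises the capacity of the Hebb rule by the unbounded factor $\ln(k/\ln n)$.

Section 2 states the results. Section 3 recovers the synapses from the fixed points, and section 4 passes from the synapses to the memory states. Earlier work is discussed in section 5, and auxiliary propositions are proved in the appendices.

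### 1.1. The model

We identify a state with its set of active neurons. Let $\mathcal M_k$ be the family of $k$-subsets of $[n]=\{1,\dots,n\}$. The list $X=(\xi^1,\dots,\xi^M)$ consists of independent uniform elements of $\mathcal M_k$, and $\mathcal S$ is this list with its order forgotten. The Hebb matrix is

$$c_{ij}=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad c_{ii}=0. \tag{1.1}$$

(The large diagonal terms are also neglected in the estimates of [1].) The set $\mathcal F$ consists of those $x\in\mathcal M_k$ for which $\sum_{i\in x}c_{ij}\ge\Theta$ holds exactly when $j\in x$.

Throughout, $n\to\infty$ and

$$k/\ln n\to\infty,\qquad \ln k=o(\ln n). \tag{1.2}$$

Entropies $H$ are in nats. Put

$$b=\frac{Mk\ln n}{n^2},\qquad \lambda=\mathbb E\,c_{12}\sim\frac{bk}{\ln n},\qquad \sigma=\sqrt{k\lambda\ln n}\sim k\sqrt b .$$

We call $b$ the *load*. In the range $b=o(\ln n)$ we have $H(\mathcal S)\sim H(X)\sim bn^2$, since the two entropies differ by at most $\ln M!$. Unless stated otherwise, the threshold is

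$$\Theta=\lceil k\lambda+\sqrt\beta\,\sigma\rceil\qquad\text{with a fixed }2<\beta<4. \tag{1.3}$$

The normalized threshold of [1] is $\vartheta\sim\sqrt{\beta b}$. In their calculation, $\beta>2$ keeps inactive neurons silent and $\beta>4$ excludes spurious states.

## 2. Capacity and quality criterion

We use the criterion of [1], with the correction information taken to be the conditional entropy:

$$H(\mathcal S\mid\mathcal F)/n^2\to0. \tag{2.1}$$

The information capacity $C$ is the largest value of $H(\mathcal S)/n^2$, expressed in bits, at which (2.1) can be met. Let $N_{ij}$ be the number of states of $\mathcal F$ containing $i$ and $j$. Fix any constant $b_0>0$ and put

$$b^*=\tfrac14\ln(k/\ln n).$$

**Theorem 1.** *Assume (1.2), (1.3) and $b_0\le b=o(\ln n)$.*

1. *There is a function $\varphi$, depending only on $n,k,M,\Theta$, with $\mathbb E|c_{ij}-\varphi(N_{ij})|\to0$ for $i\neq j$. Consequently $H(c\mid\mathcal F)=o(n^2)$.*
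2. *With probability tending to one, $|\mathcal F|\ge n^{(1-\beta/4-o(1))k}$.*
3. *If $\limsup\beta b<1$, a given memory state is a fixed point with probability tending to one. If $\liminf\beta b>1$, then with probability tending to one no memory state is a fixed point.*

**Theorem 2.** *Assume (1.2) and $b\le\alpha b^*$ with a fixed $\alpha\in(0,1)$. Then*

$$H(X\mid c)\le o(n^2)+O\!\left(n^2b^*\,\frac{\ln k}{\ln n}\right).$$

**Theorem 3.** *Assume (1.2) and fix $\alpha>0$.*

1. *If $b\sim\alpha b^*$ and (1.3) holds, the mutual information is $I(\mathcal S;\mathcal F)\sim\min(\alpha,1)\,b^*n^2$.*
2. *If $\alpha<1$, $b_0\le b\le\alpha b^*$, $(\ln k)^2=o(\ln n)$ and (1.3) holds, then (2.1) is satisfied.*
3. *If $\alpha>1$ and $b\ge\alpha b^*$, then (2.1) fails for every threshold.*

Thus, under (1.2) and $(\ln k)^2=o(\ln n)$,

$$C=\frac{1+o(1)}{4\ln2}\,\ln\frac{k}{\ln n}. \tag{2.2}$$

## 3. Reading the synapses from the fixed points

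This section proves Theorem 1. Its assumptions give $\lambda\to\infty$ and $\lambda=o(k)$. Put $\gamma=10\sigma/(k\lambda)$, so that

$$\gamma\to0,\qquad \gamma^2\lambda=100\ln n/k,\qquad \gamma k=O(\ln n).$$

Fix $\varepsilon\in(0,\frac12)$ with $40\gamma\varepsilon k\le\ln n$. Call $x\in\mathcal M_k$ *remote* if no memory state meets it in more than $\varepsilon k$ neurons.

Fix $i\neq j$ and condition on $c_{ij}=m$, where $m\le2\lambda$. All estimates are uniform in $m$. For $x\ni i,j$, let $E_x$ be the event that all $k$ row sums of the submatrix on $x$ reach $\Theta$.

### 3.1. Independent synapses

Let $P_0$ be the law under which $c_{ij}=m$ and the other entries above the diagonal are independent Poisson variables of mean $\lambda_0=\lambda(1-n^{-1/3})$. Put $f(m)=P_0(E_x)$. Proposition 2 will transfer estimates from $P_0$ to the Hebb matrix.

Consider a linear combination of these Poisson variables with coefficients in $[0,2]$ and variance at most $v$. By Bernstein's inequality, a deviation of at least $z$ from the mean in a given direction has probability at most

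$$\exp\{-z^2/(2v+2z)\}. \tag{3.1}$$

The sum of $k'$ rows of the submatrix on $x$ has variance at most $2\lambda kk'$. Hence, for fixed $\tau>0$,

$$P_0(k'\text{ given rows all reach }k\lambda+\tau\sigma)\le n^{-(\tau^2/4-o(1))k'}. \tag{3.2}$$

For a lower bound, give the $K_0=\binom k2-1$ random entries the mean $\lambda_1=\Theta/(k-2)$. Each row then reaches $\Theta$ with probability at least $1/3$. Increasing events of independent variables are positively correlated (Harris [2]), so $E_x$ has probability at least $3^{-k}$.

The sum of the random entries exceeds $K_0\lambda_1+3\sqrt{kK_0\lambda_1}$ with probability at most $e^{-4k}$. Otherwise the log likelihood ratio against $P_0$ is at most

$$K_0\Big(\lambda_1\ln\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)+O(k\sqrt{\ln n})=\Big(\frac\beta4+o(1)\Big)k\ln n .$$

Together with (3.2), this gives

$$f(m)=n^{-(\beta/4+o(1))k}. \tag{3.3}$$

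### 3.2. The effect of one synaptic unit

We claim that

$$f(m+1)\ge\big(1+\Omega((k\lambda)^{-1/2})\big)f(m). \tag{3.4}$$

Let $T$ be the sum of the $k-2$ random entries of row $i$, with mean $\mu=(k-2)\lambda_0$. Let $O$ be the event that the other rows reach $\Theta$. Put $a_s=P_0(T=s,\,O)$ and $t=\Theta-m$. Then

$$f(m)=\sum_{s\ge t}a_s,\qquad f(m+1)\ge f(m)+a_{t-1}.$$

Row $i$ conditioned on $T=s$ is obtained from row $i$ conditioned on $T=s-1$ by adding one unit to a uniformly chosen entry. This lowers by one the threshold for the remaining $k-2$ entries of one other row. Proposition 1, applied conditionally on row $i$, gives

$$P_0(O\mid T=s)\le\frac{\Theta^*}{\mu}P_0(O\mid T=s-1),\qquad \Theta^*=\Theta+\sqrt\mu .$$

Thus $a_s\le a_{s-1}\Theta^*/s$, and therefore

$$f(m)\le a_{t-1}/P(\mathrm{Poisson}(\Theta^*)=t-1).$$

Since $\Theta^*\sim k\lambda$ and $\Theta^*-t=O(\sqrt{k\lambda})$, the last probability is $\Omega((k\lambda)^{-1/2})$. This proves (3.4).

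### 3.3. Concentration of the number of fixed points

Let $x,x'$ both contain $i,j$ and have $\ell$ further neurons in common. For $\ell=0$, the events $E_x,E_{x'}$ are independent under $P_0$. For $\ell\ge1$ we show that

$$P_0(E_x\cap E_{x'})\le f(m)^2\,n^{(\beta/4+o(1))\ell}. \tag{3.5}$$

*Small overlaps.* Suppose $\ell\le k/2$. For $a\in x\cap x'$, let $r_a$ be the sum of the random entries of row $a$ within $x\cap x'$, and put $\bar r_a=\lfloor\mathbb E_0r_a\rfloor$. Given the entries in this block, $E_x$ and $E_{x'}$ are independent. They have the same conditional probability $g(r)$, which is increasing in $r$.

Harris' inequality gives $f(m)\ge3^{-\ell-2}g(\bar r)$. Proposition 1, applied to the parts of the rows outside the block, gives

$$g(r)\le g(\bar r)\exp\Big\{\gamma\sum_a(r_a-\bar r_a)_+\Big\}.$$

Hence, by the Poisson moment generating function,

$$\frac{\mathbb E_0\,g(r)^2}{f(m)^2}\le9^{\ell+2}\sum_{A\subseteq x\cap x'}\mathbb E_0\,e^{2\gamma\sum_{a\in A}(r_a-\bar r_a)}\le\exp\Big\{O\Big(\ell+\frac{\ell^2\ln n}{k}\Big)\Big\}.$$

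For a sufficiently small constant $\rho_0>0$, this is at most $n^{\ell/2}$ when $\ell\le\rho_0k$.

*Large overlaps.* Let $\ell=\rho k$ with $\rho>\rho_0$. Add the sum over the pairs in $x$ to the sum over the pairs in $x'$. The variance is at most $(1+o(1))\lambda k^2(1+\rho^2)$. On $E_x\cap E_{x'}$ the excess over the mean is at least $(1-o(1))k\sqrt\beta\,\sigma$. By (3.1) and (3.3),

$$P_0(E_x\cap E_{x'})/f(m)^2\le n^{k\left[\beta\rho^2/(2+2\rho^2)+o(1)\right]}.$$

Since $1+\rho^2\ge2\rho$, this completes the proof of (3.5).

Return now to the Hebb matrix. Put $N_0=\binom{n-2}{k-2}$, and let $Y$ count the remote $x\ni i,j$ for which $E_x$ holds. Parts (a) and (c) of Proposition 2, with (3.3), give

$$\mathbb EY\ge(1-n^{-1})N_0f(m).$$

A fraction at most $(k^2/n)^\ell$ of the pairs $x,x'$ has overlap $\ell$. Since $\beta<4$, part (b) and (3.5) give

$$\mathbb EY^2\le(1+n^{-\Omega(1)})N_0^2f(m)^2.$$

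The difference between $N_{ij}$ and $Y$ comes from non-remote states, and from remote states which activate an outside neuron. By parts (b) and (c) and by (3.1), their expected number is at most

$$(n^{-\Omega(k)}+n^{1-\beta/2+o(1)})N_0f(m).$$

As $\beta>2$, the inequalities of Chebyshev and Markov yield a constant $\kappa>0$ with

$$P\left(\left|\frac{N_{ij}}{N_0f(m)}-1\right|>n^{-\kappa}\ \middle|\ c_{ij}=m\right)\le n^{-\kappa}. \tag{3.6}$$

Since $P(c_{ij}\le2\lambda)\to1$, part 2 of Theorem 1 follows.

By (3.4) and $k\lambda=n^{o(1)}$, the intervals $N_0f(m)(1\pm n^{-\kappa})$, $0\le m\le2\lambda$, are disjoint. Let $\varphi$ equal $m$ on the $m$th interval and zero elsewhere. Then

$$\mathbb E|c_{ij}-\varphi(N_{ij})|\le2\lambda n^{-\kappa}+\mathbb E[c_{ij};\,c_{ij}>2\lambda]\to0.$$

An integer variable whose mean absolute value tends to zero has entropy tending to zero. Summing over the pairs proves part 1.

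### 3.4. Stability of the memory states

Take $x=\xi^1$ and apply the unconditioned form of Proposition 2 to the other $M-1$ states. With respect to them, $x$ is remote except with probability $n^{-\Omega(k)}$. Each row of $x$ must receive from them at least

$$\Theta-k+1=k\lambda+(\sqrt\beta-b^{-1/2}+o(1))\sigma .$$

If $\liminf\beta b>1$, this has probability $n^{-\Omega(k)}$ by (3.2), and we may sum over all $M$ memory states. If $\limsup\beta b<1$, then (3.1) shows that some row fails with probability at most $kn^{-\Omega(1)}$, and some outside neuron fires with probability at most $n^{1-\beta/2+o(1)}$. This proves part 3. □

## 4. Calculation of the information capacity

To prove Theorem 2 we expose the matrix one neuron at a time. At almost every step, either the next row has nearly maximal entropy or the memberships of all later neurons can be decoded. Below the load $b^*$, the memory states contain too little information for the first alternative to persist.

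### 4.1. Adding one neuron

Revealing the last memory state shows that $H(X\mid c)$ is nondecreasing in $M$. We may therefore choose any convenient $M$ with $\alpha b^*\le b\le\alpha'b^*$, where $\alpha'=(1+\alpha)/2$. Put

$$\delta=\frac{1-\alpha'}8,\quad L=\tfrac12\ln\lambda,\quad K=L^2,\quad d=\frac{Mk}n,\quad R=d\ln n,\quad \pi=\frac k{\delta n}.$$

Then $L\sim2b^*\to\infty$ and

$$R=nb\le(\alpha'/2+o(1))\,nL. \tag{4.1}$$

Let $B_j$ be the submatrix of $c$ on $[j]$, and suppose $\delta n\le j\le(1-\delta)n$. Write $x^\mu=\xi^\mu\cap[j]$ and $X_j=(x^1,\dots,x^M)$. For a neuron $l>j$, put

$$\eta=\{\mu:l\in\xi^\mu\},\qquad y=(c_{il})_{i\le j}=X_j\eta:=\sum_{\mu\in\eta}x^\mu .$$

The law of $(X_j,\eta)$ does not depend on $l$. Given $X_j$, the labels belong to $\eta$ independently, with probabilities

$$(k-|x^\mu|)/(n-j)\le\pi. \tag{4.2}$$

Call a label set *admissible* if it has at most $(1+\delta)d$ elements. Call two label sets *close* if their symmetric difference has at most $d/K$ elements. The bound $\sum_{s\le t}\binom Ms\le(eM/t)^t$ shows that there are at most $e^{(1+\delta)R}$ admissible sets, and at most $e^{R/K}$ sets close to a given one.

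A *scale* is a vector $D\in\{1,2,4,\dots\}^j$ with $\Lambda(D):=\sum_i\ln D_i\le2nL$. Write $\|v\|_D=\sum_i|v_i|/D_i$.

The pair $(X_j,\eta)$ is *good* if $\big||\eta|-d\big|\le\delta d$ and, for every scale $D$,

$$\#\{\eta'\text{ admissible, not close to }\eta:\ \|X_j\eta-X_j\eta'\|_D\le Kn\}\le e^{R+\Lambda(D)-jL+\delta nL}. \tag{4.3}$$

By Proposition 3, the pair is good except with probability $n^{-10}$.

### 4.2. Regular submatrices

Given $B_j=B$, the $x^\mu$ are exchangeable. Let $\nu$ be their common law. Put $a=\lceil2\pi b^*n^2/(k\ln n)\rceil$, so that $2\pi M\le a\le n^{1+o(1)}$. Call $B$ *regular* if:

- its entries are at most $k$;
- given $B$, the pair $(X_j,\eta)$ is good except with probability $n^{-5}$;
- the conditional law of $(x^1,\dots,x^a)$ has relative entropy at most $\sqrt n$ with respect to $\nu^{\otimes a}$.

The first two conditions fail with probability $O(n^{-5})$. For the third, let $e_j(t)=H(x^1\mid B_j)$ when $t$ states are stored. Revealing $s$ other states reduces this entropy to $e_j(t-s)$. Thus $e_j$ is nondecreasing, with values in $[0,k\ln n]$, and the expected relative entropy is

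$$\sum_{s<a}\big(e_j(M)-e_j(M-s)\big)\le a\big(e_j(M)-e_j(M-a)\big).$$

The sum of the right side over the $n^{2-o(1)}$ permitted values of $M$ telescopes to at most $a^2k\ln n$. We can therefore fix $M$ so that its sum over $j$ is at most $n^{1+o(1)}$. Applying Markov's inequality twice gives

$$P(\text{more than }n^{3/4}\text{ of these }B_j\text{ are irregular})\le n^{-1/4+o(1)}. \tag{4.4}$$

Until the end of section 4.3, all probabilities and entropies are conditional on a regular value $B_j=B$.

Proposition 4 divides the support of $\nu$ into classes. The members of a class have the same size and share a *core*. We call the rest of each member its *remainder*. We use the following notation.

- $\mathcal T$ is the list of the classes of all $M$ states.
- $Z$ consists of $\eta$ and the classes of the states with labels in $\eta$.
- $y=T\eta+w$, where $T\eta$ is the sum of the selected cores and $w$ is the sum of the selected remainders.

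Thus $Z$ determines $T\eta$, and Proposition 4 gives

$$H(\mathcal T)=O(Mk\ln k). \tag{4.5}$$

In the *product model*, the $x^\mu$ are independent with law $\nu$, and $\eta$ is drawn according to (4.2). Let $u_i$ be the mean of $w_i$ in that model, and let $D_i$ be the least power of two with $D_i\ge\sqrt{1+u_i}$. Since $\sum_iu_i\le M\pi k=O(n\lambda)$, concavity shows that $D$ is a scale. Write $\Lambda=\Lambda(D)$.

We claim that, in the true conditional model,

$$\mathbb E\|w-u\|_D\le n,\qquad H(w\mid Z)\ge\Lambda-o(nL). \tag{4.6}$$

In the product model $w_i$ is binomial, so the first expectation is at most $j\le(1-\delta)n$. The second bound holds there by Proposition 5.

To transfer the bounds, first select a set $A$ of labels independently with probability $\pi$, and obtain $\eta$ by thinning $A$. Except with probability $e^{-\Omega(a)}$ we have $|A|\le a$. Marton's inequality [3] states that a law on $a$ coordinates with relative entropy $h$ from a product law can be coupled to it with at most $\sqrt{ah/2}$ expected disagreements. We can therefore couple the states indexed by $A$ in the two models with at most $n^{3/4+o(1)}$ expected disagreements. Use the same thinning wherever they agree.

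Each disagreement changes $\|w-u\|_D$ by at most $2k$. Record the disagreeing labels, with both states and both membership bits. Each item has at most $4Mn^{2k}$ possible values, so the record has entropy at most $n^{3/4+o(1)}$. Given the record, either version of $(w,Z)$ determines the other, and the same holds for $Z$. Hence $H(w\mid Z)=H(w,Z)-H(Z)$ changes by $o(n)$, which proves (4.6).

### 4.3. The two alternatives

Call a regular $B$ *decodable* if $R+\Lambda-jL+\delta nL<0$.

**First alternative.** *If $B$ is not decodable, then*

$$H(y)\ge jL-2\delta nL. \tag{4.7}$$

Put $\tilde y_i=\lfloor y_i/D_i\rfloor$. Label sets with the same $\tilde y$ satisfy the norm condition in (4.3). On the good event, $X_j$ and $\tilde y$ therefore confine $\eta$ to a list of at most $e^{R+\Lambda-jL+\delta nL}+e^{R/K}$ sets. The first exponent is nonnegative, and the bad event contributes $O(1)$ to the entropy. Also, (4.2) gives

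$$H(\eta\mid X_j)\ge\mathbb E|\eta|\ln(1/\pi)\ge(1-\delta-o(1))R.$$

It follows that

$$H(\tilde y)\ge H(\eta\mid X_j)-H(\eta\mid\tilde y,X_j)\ge jL-\Lambda-\delta R-\delta nL-o(nL).$$

By (4.6), the integers $\tilde y_i-\lfloor((T\eta)_i+u_i)/D_i\rfloor$ have total expected absolute value at most $2n$. Thus $H(\tilde y\mid Z)=O(n)$, and

$$H(y\mid\tilde y)\ge H(y\mid Z)-H(\tilde y\mid Z)\ge\Lambda-o(nL).$$

Adding the last two bounds and using $R\le nL/2$ gives (4.7).

**Second alternative.** *If $B$ is decodable, then*

$$H(\eta\mid y,\mathcal T)=O(n/L). \tag{4.8}$$

Given $\mathcal T$, call a family of admissible sets *separated* if any two members with $\|T\eta-T\eta'\|_D\le Kn/2$ are close. Let $G(X_j)$ consist of those $\eta$ for which $(X_j,\eta)$ is good and $\|w-u\|_D\le Kn/4$. The right side of (4.3) is less than one, so the triangle inequality shows that $G(X_j)$ is separated. By (4.6), it contains the random $\eta$ with probability at least $1-4/K-n^{-5}$.

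The decoder does not know $G(X_j)$. However, $\mathcal T$ determines the probabilities (4.2), so $\eta$ and $X_j$ are independent given $\mathcal T$. Let $G^*$ be a separated family of largest conditional probability. It depends only on $B$ and $\mathcal T$, and it contains $\eta$ at least as often as $G(X_j)$ does.

Choose any $\hat\eta\in G^*$ with $\|y-T\hat\eta-u\|_D\le Kn/4$, if there is one. With probability at least $1-9/K$ the true $\eta$ qualifies, and then it is close to $\hat\eta$. Distinguishing success, failure with admissible $\eta$, and inadmissible $\eta$, we obtain

$$H(\eta\mid y,\mathcal T)\le\ln3+\frac RK+\frac9K(1+\delta)R+n^{-5}M=O(n/L).$$

### 4.4. Proof of Theorem 2

Let $J$ be the first $j\in[\delta n,(1-\delta)n]$ for which $B_j$ is regular and decodable, with $J=\infty$ if there is none. The event $J=j$ is determined by $B_j$.

Write $p(c)$ for the probability of the observed matrix. Every attainable matrix comes from at least one list $X$, so

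$$-\ln p(c)=\sum_{j=1}^{n-1}-\ln p(B_{j+1}\mid B_j)\le M\ln\binom nk\le nR. \tag{4.9}$$

Let $h_j\ge0$ be the conditional mean of the $j$th term given $B_j$. The new row has at most $(M+1)^n$ values, so this term has conditional second moment $O(n^2\ln^2n)$. The centred terms are martingale differences. Therefore $\sum_jh_j\le nR+n^2$, except with probability $O(\ln^2n/n)$.

If $J=\infty$ and at most $n^{3/4}$ submatrices are irregular, then (4.7) gives

$$\sum_jh_j\ge(\tfrac12-3\delta-o(1))n^2L=(\alpha'/2+\delta-o(1))n^2L.$$

By (4.1) this exceeds $nR+n^2$. With (4.4), we conclude that $P(J=\infty)\le n^{-1/4+o(1)}$.

Let $V$ be the set of neurons with index above $(1-\delta)n$, and let $X_V$ list their label sets. When $J<\infty$, describe $\mathcal T$ once and apply (4.8) to each neuron of $V$. By (4.5),

$$H(X_V\mid c)\le P(J=\infty)\,nR+O(Mk\ln k)+O(n^2/L).$$

By symmetry, the same bound holds for every set of $|V|$ neurons. A bounded number of such sets covers $[n]$, and $Mk\ln k=n^2b\ln k/\ln n$. □

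### 4.5. Proof of Theorem 3

An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$, where $\pi$ here has its usual meaning. For $b\sim\alpha b^*$, summing over the entries gives

$$H(c)\le(1+o(1))b^*n^2. \tag{4.10}$$

If $\alpha<1$, Theorem 2 gives $H(c)=H(X)-H(X\mid c)\sim\alpha b^*n^2$. Adding an independent summand cannot decrease entropy, so $H(c)$ is nondecreasing in $M$. Hence $H(c)\sim b^*n^2$ for $\alpha\ge1$. Part 1 now follows from Theorem 1, because

$$I(\mathcal S;\mathcal F)=H(\mathcal F)=H(c)-H(c\mid\mathcal F).$$

Part 2 follows from $H(\mathcal S\mid\mathcal F)\le H(X\mid c)+H(c\mid\mathcal F)$ and $b^*\le\ln k$.

For part 3, note that $H(\mathcal S\mid\mathcal F)\ge H(\mathcal S\mid c)$ for every threshold. The right side is nondecreasing in $M$, again by revealing the last state. At $b\sim\alpha b^*$ it is at least $(\alpha-1-o(1))b^*n^2$ by (4.10). □

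## 5. Discussion

### 5.1. Information capacity results

Palm and Sommer [1] obtain the loads $1/4$ for the information capacity and $1/2$ for the pattern capacity. The latter agrees with the sparse limits of Tsodyks and Feigelman [4] and Gardner [5]. Rigorous stability results for related sparse models are given in [6].

The correction term of [1] is the cost of marking the memory states in $\mathcal F$ without using the structure of the fixed points. It is the appropriate measure for a recognition test applied to one state at a time, and we do not dispute their value for that task.

The channel itself transmits more. Under the assumptions of (2.2), take $1/4<b<1/2$ and $2<\beta<1/b$. Then most memory states are stable, spurious states vastly outnumber them, and yet (2.1) holds. Every load below the pattern capacity is thus an achievable rate, and the factor one half disappears. The criterion continues to hold after all memory states have become unstable. By (4.10), the fixed points eventually transmit asymptotically as much as a direct inspection of all synapses at the same load.

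### 5.2. Reconstruction results

The closest earlier work assumes that the matrix is given.

- Goldt et al [7] study Bayesian reconstruction of memories from noisy connectivity.
- Chen et al [8] factorize random sparse Gram matrices efficiently when, in our terms, there are fewer patterns than neurons.
- Bresler, Guo and Polyanskiy [9], and the same authors with Yao [10], recover a random $k$-uniform hypergraph from its pair projection for fixed $k$. The threshold for the weighted projection, which is (1.1), is $M=n^{2k/(k+1)+o(1)}$. Below it, almost every $k$-clique of the projection is a true hyperedge.

Theorem 2 concerns growing $k$ and reaches the entropy bound at loads where the stored states no longer stand out as dense submatrices. I know of no earlier result that recovers a Hebb matrix from its spurious fixed points.

Several ideas in the proofs are borrowed. Section 3 follows the second moment method for cliques [11]. Proposition 3 is a coin-weighing argument in the manner of Erdős and Rényi [12]. The averaging in section 4.2 is a form of the pinning lemma [13]. Proposition 4 is the density-restoring partition of [14], applied to spread families as in [15]. Locating a threshold by conservation of entropy goes back to the Maxwell construction and related arguments [16, 17].

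### 5.3. Limitations

We bound the conditional entropy of $\mathcal S$ and do not prove exact recovery without correction information. The decoders use exhaustive computation and do not provide pattern completion by the network dynamics. The condition $(\ln k)^2=o(\ln n)$ comes from (4.5) and may be unnecessary. The clipped Hebb rule is not treated; its $\binom n2$ binary entries cannot carry more than half a bit per synapse.

## Appendix 1

The notation and assumptions are those of section 3.

**Proposition 1.** *Let $T$, of mean $\mu$, be the sum of some members of a family of independent Poisson variables, and let $O$ be an increasing event of the family. For integers $t\le t^*$ with $t^*\ge\mu+\sqrt\mu$,*

$$P(T\ge t-1,\,O)\le\frac{t^*+\sqrt\mu}{\mu}\,P(T\ge t,\,O).$$

*If $k\lambda/3\le\mu\le k\lambda$ and $t\le\mu+3\sigma$, the factor may be replaced by $e^\gamma$.*

*Proof.* Increasing the conditioned value of $T$ adds a randomly placed unit, so $P(O\mid T=s)$ is nondecreasing in $s$. The required factor is therefore at most

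$$\frac{P(T\ge t-1)}{P(T\ge t)}=\frac{\mathbb E[T\mid T\ge t]}\mu\le\frac{\mathbb E[T\mid T\ge t^*]}\mu .$$

Beyond $t^*$, successive Poisson probabilities have ratio at most $\mu/(t^*+1)$. Hence the conditional mean of $T-t^*$ is at most $\mu/(t^*+1-\mu)\le\sqrt\mu$. For the last assertion, take $t^*=\lceil\mu+3\sigma\rceil$. □

Let $U$ be a set of at most $2k$ neurons. The *trace* of a memory state is its intersection with $U$. A *row condition* is an inequality $\sum_{a'\in x}c_{aa'}\ge t$ with $x\in\mathcal M_k$, $x\cup\{a\}\subseteq U$ and integer $t\le\Theta$.

**Proposition 2.** *Condition on $c_{ij}=m\le2\lambda$, where $i,j\in U$. Let $E$ be an intersection of row conditions in which each entry occurs at most four times. Then:*

*(a) $P(E)\ge P_0(E)-e^{-\sqrt n}$.*

*(b) $P(E,\text{ all traces have size}\le2\varepsilon k)\le(1+n^{-1/4})P_0(E)+e^{-\sqrt n}$.*

*(c) For $x\ni i,j$, $P(E_x,\ x\text{ not remote})\le n^{-\Omega(k)}f(m)$.*

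*Parts (a) and (b) also hold without conditioning, with all entries Poisson under $P_0$.*

*Proof.* There are $m$ independent states containing both $i$ and $j$. The other $M-m$ are independent and uniform among the states not containing both. Regard the latter as an initial segment of an infinite independent sequence.

Let $M^-$ and $M^+-M^-$ be independent Poisson variables with means $M(1-n^{-1/2})$ and $2Mn^{-1/2}$. As $M=n^{2-o(1)}$, we have $M^-\le M-m\le M^+$ except with probability $e^{-\sqrt n}$.

Among the first $M^-$ states, the numbers having a given pair other than $\{i,j\}$ as trace are independent Poisson variables of mean $\lambda(1+O(n^{-1/2}))$. Thin them to mean $\lambda_0$. This gives an array $c^0$ with law $P_0$, and $c^0\le c$ outside the exceptional event. Part (a) follows.

Call the remaining states among the first $M^+$, together with the $m$ distinguished ones, the *surplus*. It is independent of $c^0$. The expected number of surplus traces which are pairs other than $\{i,j\}$ is $O(k^2\lambda n^{-1/3})$. For $s\ge3$, the expected number of size $s$ is at most

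$$2M(2k^2/n)^s+m(2k^2/n)^{s-2}\le n^{2-(1-o(1))s}. \tag{A.1}$$

Let $\Delta$ be the total contribution of the surplus traces of size at most $2\varepsilon k$ to entries other than $c_{ij}$. For these sizes, $4\gamma\binom s2\le(s/10)\ln n$. Consequently

$$\mathbb E\,e^{4\gamma\Delta}\le\exp\Big\{O(k^2\lambda n^{-1/3})+\sum_{s\ge3}n^{2-(0.9-o(1))s}\Big\}\le1+n^{-1/4}. \tag{A.2}$$

Given the surplus, these traces lower the thresholds for $c^0$ by at most $4\Delta$ in total. Repeated use of Proposition 1 proves (b). The unconditioned versions have the same proof without the distinguished states.

For (c), take $U=x$, and let $V$ be the union of the surplus traces larger than $\varepsilon k$. For every fixed $\zeta>0$, (A.1) shows that their total size $Q$ satisfies $\mathbb E\,n^{(1-\zeta)Q}\le2$ for large $n$. Hence $P(|V|=v)\le n^{-(1-o(1))v}$ for $v>\varepsilon k$.

Condition on these large traces. They contribute nothing to rows outside $V$. Bound (A.2) remains valid for the other traces: the Poisson part is independent of the conditioning, and the probabilities for the distinguished states change by at most a factor two. By (3.2), all rows outside $V$ reach $\Theta$ with probability at most $2n^{-(\beta/4-o(1))(k-v)}$. The probability in (c) is therefore at most

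$$e^{-\sqrt n}+\sum_{v>\varepsilon k}n^{-\beta k/4-(1-\beta/4)v+o(k)} .$$

Comparison with (3.3) completes the proof. □

## Appendix 2

The notation and assumptions are those of sections 4.1 and 4.2.

**Proposition 3.** *The pair $(X_j,\eta)$ is good with probability at least $1-n^{-10}$.*

*Proof.* By Chernoff bounds and (1.2), except with probability $n^{-11}$ we have $\big||\eta|-d\big|\le\delta d$ and $|x^\mu|\ge\delta k/2$ for all $\mu$. Condition on such an $\eta$ and on all the sizes. The $x^\mu$ are then independent uniform subsets of $[j]$ of those sizes.

Fix $\eta'$ not close to $\eta$. Choose $\lceil d/K\rceil$ labels in their symmetric difference and condition on all other states. A uniform $s$-subset is a vector of independent Bernoulli$(s/j)$ variables, conditioned on an event of probability $\Omega(k^{-1/2})$. Removing this conditioning for the chosen labels costs a factor $e^{o(nL)}$.

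The coordinates of $X_j\eta-X_j\eta'$ are now independent. Up to a constant, each is a signed sum of independent Bernoulli variables with variance $\Omega(\lambda/K)$, so its atoms are $O(\sqrt{K/\lambda})$. Every prescribed value of the vector thus has probability at most $e^{-jL+o(nL)}$.

By specifying signs, quotients and remainders modulo the $D_i$, we see that at most $e^{\Lambda(D)+O(n\ln L)}$ integer vectors satisfy $\|v\|_D\le Kn$. The count in (4.3) therefore has expectation at most

$$e^{(1+\delta)R+\Lambda(D)-jL+o(nL)}.$$

There are $e^{O(n\ln L)}$ scales, and $\delta R\le\delta nL/2$. Markov's inequality and a union bound finish the proof. □

**Proposition 4.** *Let $\nu$ be a law on subsets of $[j]$ of size at most $k$, and put $r=k^6$. Its support can be divided into classes, each with a common size and a common core, such that the class has entropy $O(k\ln k)$ and the remainder $W$ satisfies*

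$$\nu(U\subseteq W\mid\text{class})\le r^{-|U|}\qquad\text{for all }U. \tag{A.3}$$

*Proof.* First divide the support by size. Within one size, let $\nu'$ be $\nu$ conditioned on the sets not yet assigned. Choose an inclusion-maximal set $T$ with $\nu'(T\subseteq x)\ge r^{-|T|}$; the empty set satisfies this inequality. The unassigned sets containing $T$ form the next class, with core $T$. Maximality gives (A.3).

Each step removes at least a fraction $r^{-k}$ of the remaining mass. Given the size, the index of the class therefore has mean at most $r^k$, and hence entropy at most $1+k\ln r$. □

**Proposition 5.** *For regular $B$, the product model satisfies $H(w\mid Z)\ge\Lambda-o(nL)$, uniformly in $B$ and $j$.*

*Proof.* Let $W^\mu$ be the remainder of $x^\mu$ if $\mu\in\eta$, and the empty set otherwise. Let $Z^\mu$ be its class in the first case and a dummy symbol in the second. The pairs $(W^\mu,Z^\mu)$ are independent and identically distributed. Put $q_i=P(i\in W^1)=u_i/M\le\pi$ and $w^m=W^1+\dots+W^m$. By independence,

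$$H(w\mid Z)=\sum_{m=1}^MI(W^m;w^m\mid Z^1,\dots,Z^m). \tag{A.4}$$

Exchangeability gives $M\nu(\{i,i'\}\subseteq x)=B_{ii'}\le k$. With (A.3), this yields for $|U|\ge2$

$$MP(U\subseteq W^1)\le\min\{\pi k,\ M\pi r^{-|U|}\}\le n^{-1/3+o(1)}k^{-2|U|},$$

where the last step takes a geometric mean with weights $2/3$ and $1/3$. Hence, whenever $|V|\le k$,

$$\sum_{U\subseteq V,\ |U|\ge2}MP(U\subseteq W^1)\le1/k. \tag{A.5}$$

Fix $m$. Put $Q_m=\{i:mq_i\ge L\}$ and

$$\psi(W,v)=\prod_{i\in W\cap Q_m}\frac{v_i}{mq_i}.$$

Let $W'$ be a fresh copy of $W^m$ given $Z^m$. By the variational inequality for relative entropy, the $m$th term of (A.4) is at least

$$\mathbb E\ln\psi(W^m,w^m)-\ln\mathbb E\,\psi(W',w^m). \tag{A.6}$$

By symmetry of the summands, the first term is

$$\frac1m\sum_{i\in Q_m}\mathbb E\Big[w_i^m\ln\frac{w_i^m}{mq_i}\Big]\ge\Big(\frac12-o(1)\Big)\frac{|Q_m|}m .$$

Here we used $z\ln(z/v)-z+v\ge(z-v)^2/(2\max\{z,v\})$, with the central limit theorem and Fatou's lemma. The estimate is uniform, because $w_i^m$ is binomial with $mq_i\ge L\to\infty$ and $q_i\le\pi\to0$.

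For the second term, condition on $W'$, $W^m$ and $Z^m$. Expand the product by assigning each coordinate to one of the $m$ summands. There are at most $2^{|W'\cap W^m|}$ choices for the coordinates assigned to the last summand. The others form a partition whose blocks go to distinct earlier summands. After normalization, a singleton contributes at most one in expectation, and a larger block $U$ at most $MP(U\subseteq W^1)$. By (A.5), the conditional expectation of $\psi$ is at most $2^{|W'\cap W^m|}e^{1/k}$.

If $m\in\eta$, then (A.3) bounds the mean of $2^{|W'\cap W^m|}$ by $(1+1/r)^k\le e^{1/k}$. If $m\notin\eta$, then $\psi=1$. Thus $\ln\mathbb E\psi\le3\pi/k$, and the sum of these terms over $m$ is $o(n)$.

Finally, sum (A.6) over $m$. Coordinate $i$ contributes for $L/q_i\le m\le M$, so

$$H(w\mid Z)\ge\Big(\frac12-o(1)\Big)\sum_i\Big(\ln\frac{u_i}L-1\Big)_+-o(n)\ge(1-o(1))\Lambda-O(n\ln L).$$

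Since $\Lambda\le2nL$, the proposition follows. □
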